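# A note on the bias of Rubin's variance estimator for sample moments

Claude

*Autonomous unpublished manuscript*

## Summary

Rubin's rule is the standard way to attach a variance to a multiple imputation estimator. Yang & Kim (2016) found its asymptotic bias when each completed dataset is analysed by the method of moments. Their derivation rests on the Bernstein–von Mises theorem, on the large-sample theory of maximum likelihood, and on a theorem of Kim et al. (2006) about the between-imputation variance. This note gives a short proof that invokes none of these, using instead two imputations and a translation of the posterior density. The proof covers any number $M\ge2$ of imputations and also shows why over-imputation removes the bias.

*Some key words:* Congeniality; Missing at random; Multiple imputation; Over-imputation; Score function.

## 1. Introduction

Multiple imputation replaces each missing value by several draws from its posterior predictive distribution. The completed datasets are analysed separately, and the results are pooled by the rule of Rubin (1987).

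The pooled variance need not agree with the sampling variance unless the imputation and the analysis are congenial in the sense of Meng (1994). The discrepancy has been studied by Wang & Robins (1998), Robins & Wang (2000), Nielsen (2003), Kim et al. (2006) and Xie & Meng (2017). For the method of moments, Yang & Kim (2016, Theorem 1) gave an explicit formula. They use the Bernstein–von Mises theorem to replace the posterior by the maximum likelihood estimator, and a result of Kim et al. (2006) to reduce the bias to a covariance, which must then be evaluated. The later martingale approach of Guan & Yang (2019) also starts from the Bernstein–von Mises theorem and an expansion of the maximum likelihood estimator.

In this note we prove the formula directly, by evaluating the score at the posterior draw itself. A translated density still integrates to one, and this fact gives the limiting distribution of that score in a few lines. No estimator of the model parameter is introduced, and no rate of posterior contraction has to be established first. The formula then follows by expanding the variance of a difference.

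The formula and the over-imputation estimator of §4 are due to Yang & Kim (2016). Our comparison is with the argument in their main text, as we have not seen the online supplement that completes it. Obtaining a posterior Laplace transform by translating the parameter is a device of Rivoirard & Rousseau (2012) and Castillo & Rousseau (2015). The reduction to two imputations appears in Kim (2004), and the linear term in our expansion is the familiar one from linearization variance estimation (Robins & Wang, 2000).

## 2. Basic Setup

Let $(x_i,y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$. The covariate is always observed, whereas $y_i$ is observed only if $\delta_i=1$. Write $\mathcal O$ for the observed data, $r=\sum_i\delta_i$ and $p=\mathrm{pr}(\delta=1)\in(0,1)$. Outcomes are missing at random, so that $\delta$ and $Y$ are independent given $X$. The conditional density of $Y$ belongs to a family $f(y\mid x;t)$, $t\in\Omega\subset\mathbb R^d$, with true value $\theta$, and the distribution of $X$ is unspecified. The target is $\eta=E\{g(Y)\}$, whose complete-sample estimator is $\hat\eta_n=n^{-1}\sum_i g(y_i)$.

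Multiple imputation proceeds as follows.

*Step 1.* Independently for $j=1,\ldots,M$ given $\mathcal O$, draw $\theta^{*(j)}$ from the posterior, and then draw the missing values $y_i^{*(j)}$ independently from $f(y\mid x_i;\theta^{*(j)})$.

*Step 2.* Evaluate $\hat\eta_n$ and a complete-sample variance estimator on the $j$th completed dataset, obtaining $\hat\eta^{(j)}$ and $\hat V^{(j)}$.

*Step 3.* Let $\hat\eta_{\rm MI}$ and $B_M$ be the sample mean and sample variance of the $\hat\eta^{(j)}$, let $W_M$ be the mean of the $\hat V^{(j)}$, and set
$$\hat V_{\rm MI}=W_M+(1+M^{-1})B_M .$$

With an improper prior, the posterior or its moments may not exist when there are very few respondents. We therefore allow the posterior in Step 1 to be replaced by any other distribution on a set of observed data whose probability tends to zero.

Let $m(x;t)$ and $v(x;t)$ be the mean and variance of $g(Y)$ under $f(y\mid x;t)$. Put $\dot m_t(x)=\partial m(x;t)/\partial t$, $s_t=\partial\log f(Y\mid X;t)/\partial t$, and, for $k=0,1$,
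$$\dot m_{\theta,k}=E\{\dot m_\theta(X)\mid\delta=k\},\qquad v_0=E\{v(X;\theta)\mid\delta=0\},\qquad \mathcal I_\theta=-E(\partial s_\theta/\partial\theta^T\mid\delta=1).$$

Yang & Kim (2016) assume regularity and smoothness without listing conditions. We use the following.

*Condition 1.* On a closed ball in $\Omega$ centred at $\theta$, the functions $\partial s_t/\partial t^T$, $\dot m_t(X)$ and $v(X;t)$ are continuous in $t$ and bounded in norm by an integrable variable. Also, $E\{g(Y)^2\}<\infty$, $\mathcal I_\theta$ is nonsingular, and the usual identities from differentiation under the integral sign hold:
$$E(s_\theta\mid X)=0,\qquad E\{g(Y)s_\theta\mid X\}=\dot m_\theta(X),\qquad E(s_\theta s_\theta^T\mid\delta=1)=\mathcal I_\theta. \tag{1}$$

*Condition 2.* Near $\theta$ the prior has a density $\pi$, which is continuous and positive at $\theta$. The posterior is consistent, that is, $\theta^{*(1)}\to\theta$ in probability.

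*Condition 3.* For large $n$, the variables $nE\{(\hat\eta^{(1)}-\eta)^2\mid\mathcal O,\theta^{*(1)}\}$ are uniformly integrable.

Consistency is weaker than the Bernstein–von Mises property on which Yang & Kim rely. Condition 3 serves only to pass from limits in distribution to limits of moments. It holds, for instance, if $n^{1/2}(\hat\eta^{(1)}-\eta)$ has a bounded absolute moment of some order above two; see also Remark 2.

## 3. Main Result

The $\hat\eta^{(j)}$ are exchangeable. With $\alpha=\mathrm{var}(\hat\eta^{(1)})$ and $\gamma=\mathrm{cov}(\hat\eta^{(1)},\hat\eta^{(2)})$, we therefore have $E(B_M)=\alpha-\gamma$ and $\mathrm{var}(\hat\eta_{\rm MI})=\gamma+M^{-1}(\alpha-\gamma)$. Hence, exactly,
$$\mathrm{bias}(\hat V_{\rm MI})=E(\hat V_{\rm MI})-\mathrm{var}(\hat\eta_{\rm MI})=E(\hat V^{(1)})+\alpha-2\gamma . \tag{2}$$

The right-hand side does not involve $M$. The identity also holds for $M=\infty$, where $\hat\eta_{\rm MI,\infty}=E(\hat\eta^{(1)}\mid\mathcal O)$ has variance $\gamma$ and $B_\infty=\mathrm{var}(\hat\eta^{(1)}\mid\mathcal O)$ has mean $\alpha-\gamma$.

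Both $\alpha$ and $\gamma$ are governed by one random variable. Let $J=p\,\mathcal I_\theta$, $b=(1-p)J^{-1}\dot m_{\theta,0}$ and
$$U=(1-\delta)\{g(Y)-m(X;\theta)\}-\delta\, b^Ts_\theta .$$
By (1), missingness at random and $\delta(1-\delta)=0$, the variable $U$ has mean zero and
$$\mathrm{var}(U)=(1-p)v_0+b^TJb,\qquad \mathrm{cov}\{g(Y),U\}=(1-p)v_0-p\,b^T\dot m_{\theta,1}. \tag{3}$$

We shall show that
$$n\gamma\to\mathrm{var}\{g(Y)-U\},\qquad n(\alpha-\gamma)\to\mathrm{var}(U). \tag{4}$$
These limits give the following theorem. All proofs are written out in the supplementary material at the end of this note.

**Theorem 1** (Yang & Kim, 2016). *Suppose that Conditions 1–3 hold and that $E(\hat V^{(j)})=\mathrm{var}(\hat\eta_n)+o(n^{-1})$. Then, for $2\le M\le\infty$,*
$$\mathrm{bias}(\hat V_{\rm MI})=\frac{2(1-p)}{n}\Big(E[\mathrm{var}\{g(Y)\mid X\}\mid\delta=0]-\dot m_{\theta,0}^T\mathcal I_\theta^{-1}\dot m_{\theta,1}\Big)+o(n^{-1}), \tag{5}$$
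*and the remainder does not depend on $M$.*

*Remark 1.* The original statement is for $M\to\infty$ and has $r/n$ in place of $p$, which changes (5) by $o_p(n^{-1})$. It displays $\mathcal I_\theta$ without conditioning on $\delta=1$. The information among respondents is what Yang & Kim use when they apply the theorem in their Remark 2, and §5 shows that the formula must be read in this way.

*Remark 2.* Some moment condition is unavoidable. In the normal model with unknown mean and variance and the usual noninformative prior, the imputed values follow a $t$ distribution, so for $g(y)=e^y$ the bias is undefined. Condition 3 asks for no more than the original results imply. Under the other hypotheses of Theorem 1, it holds if and only if both (5) and the formula of Yang & Kim for $\mathrm{var}(\hat\eta_{\rm MI,\infty})$ hold with error $o(n^{-1})$.

## 4. Alternative Variance Estimation

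Suppose now that Step 1 draws $y_i^{*(j)}$ for the respondents as well, while Steps 2 and 3 are unchanged. Let $n^2c_{ik}$ be the sample covariance of $g(y_i^{*(j)})$ and $g(y_k^{*(j)})$ over $j=1,\ldots,M$. The over-imputation estimator of Yang & Kim (2016) is
$$\tilde V_{\rm MI}=W_M-C_M+D_M+M^{-1}B_M,$$
where $C_M=\sum_i(1-\delta_i)c_{ii}$ and $D_M=\sum_{i\ne k}(1-\delta_i\delta_k)c_{ik}$.

Put $K_M=\sum_{i,k}(1-\delta_i)\delta_kc_{ik}$. Since $B_M=\sum_{i,k}(1-\delta_i)(1-\delta_k)c_{ik}$, we have $D_M=B_M-C_M+2K_M$, and so
$$\tilde V_{\rm MI}=\hat V_{\rm MI}-2(C_M-K_M). \tag{6}$$
Here $nC_M$ and $nK_M$ estimate the two terms of the covariance in (3). Thus over-imputation subtracts the bias term by term.

**Theorem 2** (Yang & Kim, 2016). *In addition to the hypotheses of Theorem 1, suppose that, for large $n$, all $g(y_i^{*(j)})$ have finite variance and the variables*
$$Q=\sum_{i=1}^n\{m(x_i;\theta^{*(1)})-m(x_i;\theta^{*(2)})\}^2$$
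*are uniformly integrable. Then $E(\tilde V_{\rm MI})=\mathrm{var}(\hat\eta_{\rm MI})+o(n^{-1})$, uniformly in $M\ge2$.*

*Remark 3.* The additional moment assumption appears because Condition 3 says nothing about values imputed for respondents.

## 5. Example

Let $X$ equal 1 or 2 with equal probabilities, with response probabilities $3/4$ and $1/4$ respectively. Take $Y\mid X\sim N(\theta X,1)$, a standard normal prior and $g(y)=y$. Let $n\hat V^{(j)}$ be the sample variance of the $j$th completed dataset.

Condition 1 is immediate. Put $H=\sum_i\delta_ix_i^2\ge r$. Given the $x_i$ and $\delta_i$, the difference $\theta^{*(1)}-\theta$ is normal with mean $-\theta/(1+H)$ and variance at most $2/(1+H)$. Since $r$ is binomial, $E\{(1+r)^{-2}\}=O(n^{-2})$, and hence $E\{(\theta^{*(1)}-\theta)^4\}=O(n^{-2})$. The completed outcomes are independent copies of $Y$ plus the perturbations $(1-\delta_i)x_i(\theta^{*(1)}-\theta)$. This fourth-moment bound therefore gives all the remaining hypotheses of both theorems.

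Here $p=1/2$, $v_0=1$, $\dot m_{\theta,0}=7/4$, $\dot m_{\theta,1}=5/4$ and $\mathcal I_\theta=7/4$, so the bias is $-1/(4n)+o(n^{-1})$. Using the unconditional information $E(X^2)=5/2$ in (5) would give $+1/(8n)$, which has the wrong sign.

## 6. Discussion

The argument is unchanged if $g$ depends on $X$ as well as on $Y$. For vector-valued $g$, the bias matrix follows by applying Theorem 1 to linear combinations.

Correct specification of the imputation model is used through (1). In particular, the information identity gives the score at the true value and the score at a posterior draw the same limiting variance $J$. Under misspecification these variances can differ, and (5) should not be expected to hold.

## Supplementary material

### Standard facts

Besides the central limit theorem and Slutsky's lemma, we use three facts.

(a) If a random function is continuous on a compact set and dominated by an integrable variable, then the averages of independent copies converge uniformly, almost surely, to its expectation, which is continuous (Jennrich, 1969).

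(b) Pointwise convergence of moment generating functions on $\mathbb R^d$ to that of a normal law implies weak convergence to that law (Curtiss, 1942, with the Cramér–Wold device).

(c) Weak convergence and uniform integrability imply convergence of means. Conversely, nonnegative integrable variables that converge weakly, and whose means converge to the finite mean of the limit, are uniformly integrable (Billingsley, 1999, §3).

### Proof of Theorem 1

Let $\ell(t)=\sum_i\delta_i\log f(y_i\mid x_i;t)$, $S(t)=n^{-1/2}\dot\ell(t)$ and $Z_j=S(\theta^{*(j)})$. By (a), almost surely and uniformly for $t$ in any balls shrinking to $\theta$,
$$-\frac{\ddot\ell(t)}n\to J,\qquad \frac1n\sum_{i:\delta_i=k}\dot m_t(x_i)\to\mathrm{pr}(\delta=k)\,\dot m_{\theta,k},\qquad \frac1n\sum_{i:\delta_i=0}v(x_i;t)\to(1-p)v_0. \tag{S1}$$

**Lemma 1.** *Under Conditions 1 and 2, the law of $Z_1$ given $\mathcal O$ converges weakly to $N(0,J)$, in probability.*

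*Proof.* It suffices to prove almost sure convergence along a further subsequence of any given subsequence. By Condition 2 we can choose one along which, almost surely, the draws eventually come from the posterior and the posterior converges weakly to the point mass at $\theta$. Fix a data sequence for which this and (S1) hold.

Take $\epsilon_n\to0$ so slowly that $n^{1/2}\epsilon_n\to\infty$ and the ball of radius $\epsilon_n$ about $\theta$ has posterior probability tending to one. Let $N_n$ be the concentric ball of radius $2\epsilon_n$, and let $q(t)\propto\pi(t)e^{\ell(t)}$ be the posterior density. For fixed $h\in\mathbb R^d$, Taylor's theorem, (S1) and the continuity of $\pi$ give
$$q(t+n^{-1/2}h)=q(t)\exp\{h^TS(t)-h^TJh/2+o(1)\},$$
uniformly for $t\in N_n$.

Integrate over $N_n$. The integral on the left tends to one, because $N_n+n^{-1/2}h$ eventually contains the smaller ball. Therefore
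$$\int_{N_n}e^{h^TS(t)}q(t)\,dt\to e^{h^TJh/2}.$$
Since $N_n$ has posterior probability tending to one, the lemma follows from (b). □

Given $\mathcal O$ and $\theta^{*(j)}$, the variable $n^{1/2}(\hat\eta^{(j)}-\eta)$ has mean and variance
$$T_j=n^{-1/2}\sum_i\{\delta_ig(y_i)+(1-\delta_i)m(x_i;\theta^{*(j)})-\eta\},\qquad R_j=n^{-1}\sum_i(1-\delta_i)v(x_i;\theta^{*(j)}).$$
The two imputations are independent given $\mathcal O$ and the parameter draws, so
$$n\alpha=\mathrm{var}(T_1)+E(R_1),\qquad n\gamma=\mathrm{cov}(T_1,T_2). \tag{S2}$$

By (S1) and consistency, $R_1=(1-p)v_0+o_p(1)$. Likewise, integrating $\ddot\ell$ along the segment from $\theta$ to $\theta^{*(j)}$ gives
$$S(\theta)-Z_j=\{J+o_p(1)\}\,n^{1/2}(\theta^{*(j)}-\theta).$$
The left-hand side is $O_p(1)$ by (1) and Lemma 1, whence
$$n^{1/2}(\theta^{*(j)}-\theta)=J^{-1}\{S(\theta)-Z_j\}+o_p(1). \tag{S3}$$
Apply the mean value theorem to $T_j$ and use (S1) and (S3). With $u_i$ denoting the value of $U$ for unit $i$, this gives
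$$T_j=L-b^TZ_j+o_p(1),\qquad L=n^{-1/2}\sum_i\{g(y_i)-u_i-\eta\}. \tag{S4}$$

The missing outcomes cancel from $L$, so $L$ is a function of $\mathcal O$, and $Z_1$ and $Z_2$ are independent given $\mathcal O$. Condition on $\mathcal O$ in their joint characteristic function. The central limit theorem and Lemma 1 then show that $L$, $Z_1$ and $Z_2$ converge jointly to independent centred normal variables with variances $\mathrm{var}\{g(Y)-U\}$, $J$ and $J$.

The variable in Condition 3 is $T_1^2+R_1$, and $2|T_1T_2|\le T_1^2+T_2^2$. By (c), we may therefore pass to the limit in (S2):
$$n\gamma\to\mathrm{var}\{g(Y)-U\},\qquad n(\alpha-\gamma)\to b^TJb+(1-p)v_0=\mathrm{var}(U).$$
This proves (4). Since $nE(\hat V^{(1)})\to\mathrm{var}\{g(Y)\}$, identity (2) yields
$$n\,\mathrm{bias}(\hat V_{\rm MI})\to\mathrm{var}\{g(Y)\}+\mathrm{var}(U)-\mathrm{var}\{g(Y)-U\}=2\,\mathrm{cov}\{g(Y),U\}.$$
By (3) and $p\,b=(1-p)\mathcal I_\theta^{-1}\dot m_{\theta,0}$, this is (5). □

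### Proof of Theorem 2

Put $e_i=m(x_i;\theta^{*(1)})-m(x_i;\theta^{*(2)})$ and $A_k=n^{-1/2}\sum_{i:\delta_i=k}e_i$ for $k=0,1$. Sample covariances are unbiased, so the law of total covariance gives
$$n^2E(c_{il}\mid\mathcal O)=E\{e_ie_l/2+I(i=l)\,v(x_i;\theta^{*(1)})\mid\mathcal O\},$$
whatever the value of $M$. Consequently
$$0\le nE(C_M)-E(R_1)\le E(Q)/(2n),\qquad nE(K_M)=E(A_0A_1)/2.$$
The first relation shows that $nE(C_M)\to(1-p)v_0$.

By the mean value theorem, (S1) and (S3),
$$A_0=b^T(Z_2-Z_1)+o_p(1),\qquad A_1=p\,\dot m_{\theta,1}^TJ^{-1}(Z_2-Z_1)+o_p(1).$$
The limit law of $Z_2-Z_1$ is $N(0,2J)$, and $|A_0A_1|\le Q$ by the Cauchy–Schwarz inequality. Hence (c) gives $nE(K_M)\to p\,b^T\dot m_{\theta,1}$. The result now follows from (3), (6) and Theorem 1. □

### Verification of the equivalence in Remark 2

Write $\bar m=p\,\dot m_{\theta,1}+(1-p)\dot m_{\theta,0}$. By (3),
$$\mathrm{var}\{g(Y)-U\}=\mathrm{var}\{g(Y)\}-(1-p)v_0+p^{-1}\big(\bar m^T\mathcal I_\theta^{-1}\bar m-p^2\dot m_{\theta,1}^T\mathcal I_\theta^{-1}\dot m_{\theta,1}\big).$$
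Thus the first limit in (4) is the formula for $\mathrm{var}(\hat\eta_{\rm MI,\infty})$ in §4 of Yang & Kim (2016). By (2), that formula and (5) are together equivalent to (4), which we have derived from Condition 3.

Conversely, assume (4). The weak limit of $(T_1,R_1)$ was obtained without Condition 3. By (S2), $\mathrm{var}(T_1)$ is bounded. Since $T_1$ is tight, $E(T_1)$ is also bounded, so $T_1$ is bounded in mean square and $E(T_1)\to0$ by (c). It follows that
$$E(T_1^2+R_1)=n\alpha+o(1)\to\mathrm{var}\{g(Y)-U\}+\mathrm{var}(U).$$
This is the mean of the weak limit of $T_1^2+R_1$, and the converse part of (c) gives Condition 3. □
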